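# Anchoring Iterative Trajectories for Bilevel Optimization: Arbitrary Non-convex Followers and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-Level Optimization (BLO) with a non-convex Lower-Level (LL) subproblem is often approximated by a single-level problem built from an LL trajectory. Liu, Liu, Zeng and Zhang proved that one such approximation converges, without a rate, provided that relaxing LL optimality to LL stationarity does not change the solutions. We remove this hypothesis by adding gated restarts, whose starting points are learned through an explicit prior regularization. The resulting approximation converges to the original BLO for all continuous objectives. Let $n$ and $m$ be the dimensions of the leader and the follower, and let $K$ be the number of oracle calls in one evaluation of the approximation. For smooth followers we obtain LL error $O(K^{-2/\min\{n,m\}})$ with no loss in the Upper-Level (UL) objective. We prove that no black-box single-level reformulation, even a randomized one, has a better worst-case rate. Reformulations that query the follower only at the current UL point, including existing trajectory and discretization approximations, cannot beat $K^{-2/m}$ even when $n=1$. The matching bounds extend to Hölder classes.

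## 1 Introduction

Hyperparameter tuning, meta-learning and architecture search are commonly modeled by the optimistic BLO problem

$$
\min_{x\in X,\;y}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\arg\min_{y\in Y}f(x,y), \tag{1}
$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. We write $f^*(x)=\min_{y\in Y}f(x,y)$ and $\varphi(x)=\min_{y\in S(x)}F(x,y)$. The optimal value of (1) is $F^*=\min_X\varphi$, and its set of optimal pairs is $\mathrm{Sol}$.

Gradient-based methods replace $S(x)$ by the iterates $y_k(x,z)$ of an LL solver started at $z$. For non-convex followers, Liu, Liu, Zeng and Zhang [1], [2] treat $z$ as a decision variable, called the Initialization Auxiliary (IA). They also charge the leader the worst value along the trajectory, which they call Pessimistic Trajectory Truncation (PTT). This gives

$$
\min_{x\in X,\;z\in Y}\ \max_{k\le T}F(x,y_k(x,z)). \tag{2}
$$

Their main theorem [1, Theorem 4.6] states that limit points of the minimizing $x$ solve (1) as $T\to\infty$. It assumes compactness, LL smoothness, and dynamics that fix stationary points and reach small residuals uniformly. It also assumes the following exactness condition [1, Assumption 4.2(5)], where $\tilde S(x)$ is the set of LL stationary points.

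**(E)** Every minimizer of $F$ over $\{(x,y):x\in X,\ y\in\tilde S(x)\}$ satisfies $y\in S(x)$.

Without (E), problem (2) can return the worst UL decision. Take

$$
X=[0,1],\quad Y=[-2,2],\quad f=(y^2-1)^2,\quad F=(x-y^2)^2+y^2 .
$$

Then $\varphi(x)=(x-1)^2+1$. The dynamics fix the stationary point $y=0$, and the nonnegative function $F$ vanishes only at the origin. So for every $T$, every minimizer of (2) has $x=0$, which maximizes $\varphi$.

We determine what it costs to remove (E). Call $(x,y)\in X\times Y$ an **$(\eta,\epsilon)$-solution** if

$$
F(x,y)\le F^*+\eta\qquad\text{and}\qquad f(x,y)\le f^*(x)+\epsilon .
$$

### 1.1 Contributions

- We extend (2) by gated restarts. Approximate minimizers of the new problem converge to solutions of (1) for all continuous $F$ and $f$, without (E) (Theorems 4.1 and 4.3).

- For followers with Hölder smoothness $s\in(0,2]$ in $x$ and $r>0$ in $y$, every $\eta$-minimizer yields an $(\eta,\epsilon)$-solution with $K=O(\epsilon^{-\min\{n/s,\,m/r\}})$ (Theorems 4.3 and 4.4). The bound $O(\epsilon^{-n/s})$ needs only continuity in $y$ and has no dependence on $m$.

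- We prove a matching lower bound for all black-box single-level reformulations, with arbitrary auxiliary variables, derivatives of every order, and randomization (Theorem 4.8).

- With a fixed number of restarts, we prove convergence under a weaker form of (E). We also obtain a linear rate under a Polyak–Łojasiewicz (PL) inequality that is required only near $\mathrm{Sol}$ (Theorem 4.6).

**Relation to the earlier theorem.** Like [1, Theorem 4.6], our results concern global minimizers of a non-convex approximation, although we allow an optimization error. The number $K$ measures the size of that approximation, not the work needed to minimize it.

## 2 A Brief Review of Existing Works

Many guarantees for non-convex followers assume a PL inequality [3], which implies (E). Other works change the follower's task. Bolte et al. [4] study LL local minimizers under a parametric Morse condition. Zhang et al. [5] use second-order stationary points, and Jiang et al. [6] use the output of a prescribed solver. These models differ from (1) when the follower has non-global local minima.

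Convergence to (1) itself is known for methods based on the constraint $f(x,y)\le f^*(x)$ [7]. The interior-point approximation of [8] retains inner global minimizations, and the smoothing of [9] contains an integral over $Y$. Exchange methods [12], [13] solve a sequence of global problems.

The closest explicit single-level approximations replace $Y$ by a finite subset. They are due to Jiang, Tsaknakis, Khanduri and Hong [10] and to Royset [11]. A net of $K$ points gives error of order $K^{-1/m}$ for Lipschitz followers, and [10] is accordingly aimed at low-dimensional lower levels. Thus qualitative convergence without (E) is already available through other formulations. To our knowledge, the rate governed by $\min\{n,m\}$ and its optimality are new.

**Table 1.** Worst-case LL error for smooth followers without (E).

| Approximation | Converges to (1) | Error with $K$ oracle calls |
|---|---|---|
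| IA and PTT [1], [2] | No | No convergence |
| Discretization of $Y$ [10], [11] | Yes | At best $K^{-2/m}$ (Theorem 4.8) |
| This work | Yes | $O(K^{-2/\min\{n,m\}})$ |
| Any single-level reformulation | — | $\Omega(K^{-2/\min\{n,m\}})$ |

Earlier hardness results include the $\Sigma_2^p$-hardness of polynomial BLO [14] and first-order lower bounds for finding stationary points, such as [15]. They do not give the accuracy of a reformulation whose minimization is free of charge.

We use several known ideas. The exponent $2/n$ is that of polytope approximation, due to Dudley [16] and Bronshtein and Ivanov [17]. It also appears for max-plus approximations of value functions [18]. Our prior adapts the nearest-point construction of [16], [17], using a sup-convolution as in [19], so that it involves only $f$ and $\nabla_xf$, never $f^*$. We handle Hölder smoothness as in [20] and use the regularized Taylor step of [21]. The lower bound combines hidden bumps [22] with the decision-list view of optimization oracles from complexity theory [23].

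## 3 Anchored Iterative Trajectory

### 3.1 Gated Restarts

The leader proposes a response $z_0\in Y$, which we test against *anchors* $w_1,\dots,w_J\in Y$. The anchors may depend on $x$ and on an auxiliary variable $a$ in a compact set $\mathcal A$.

Fix $\tau>0$ and a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Define the starting points

$$
v_0=z_0,\qquad v_j=z_0+\theta\!\left(\frac{f(x,z_0)-f(x,w_j)}{\tau}\right)(w_j-z_0),\quad 1\le j\le J. \tag{3}
$$

A restart moves away from $z_0$ only if its anchor is better for the follower. Given a continuous prior $g$ on $\mathcal A$, our approximation problem is

$$
\min_{x\in X,\;z_0\in Y,\;a\in\mathcal A}\ \phi(x,z_0,a)+g(a),\qquad
\phi:=\max_{0\le j\le J}\ \max_{0\le k\le T}F\big(x,y_k(x,v_j)\big). \tag{4}
$$

For $J=0$ and $g=0$, this is (2) with the initial point included in the maximum. The response we return, denoted $\hat y$, is a point of least LL value among all the $y_k(x,v_j)$.

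### 3.2 Learned Anchors

A natural choice of anchors is a set of exact LL solutions on a grid in $X$. This gives only first-order accuracy. Indeed, let $x_0$ lie midway between two points of a grid of spacing $2h$, and let $f(x,y)=\frac h2y^2-(x-x_0)y$ on $Y=[-1,1]$. All grid solutions equal $\pm1$, and their LL gap at $x_0$ is $h/2$.

To obtain second-order accuracy, we let each anchor choose its own UL point. Fix $L,\rho>0$, points $p_1,\dots,p_J\in\mathbb R^n$, and a continuous map $D:X\times Y\to\mathbb R^n$, which will be either $\nabla_xf$ or zero. Set

$$
a=(u_j,z_j)_{j=1}^J\in(X\times Y)^J,\qquad w_j=z_j,\qquad g(a)=\rho\sum_{j=1}^Jg_{p_j}(u_j,z_j),
$$

where

$$
g_p(u,z)=f(u,z)-L\|u-p\|^2+\frac1{2L}\big\|D(u,z)-2L(u-p)\big\|^2. \tag{5}
$$

For $f\in C^2$, both (3) and (5) are continuously differentiable, so iterative differentiation applies to (4) as it does to (2).

### 3.3 Fixed Anchors

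When $m$ is small, we fix points $b_1,\dots,b_J\in Y$, take $\mathcal A$ to be a singleton, and set $g=0$. Let $P_{x,b}$ be the Taylor polynomial of $f(x,\cdot)$ at $b$ of degree $\lceil r\rceil-1$. For a constant $H>0$, choose

$$
w_j\in\arg\min_{y\in Y}\ \big\{P_{x,b_j}(y)+H\|y-b_j\|^r\big\} \tag{6}
$$

by a fixed selection rule. For $r=2$, this is one projected gradient step with step size $1/(2H)$.

With either kind of anchor, and one oracle call per LL step, an evaluation of (4) accesses $f$ and $F$ at no more than

$$
K=(T+3)(J+1) \tag{7}
$$

points.

## 4 Theoretical Analysis

We first prove convergence under a general property of the anchors and verify that property for both constructions. We then consider a fixed number of anchors. Finally, we prove the lower bound.

### 4.1 Convergence Analysis for Arbitrary Followers

**Assumption 4.1.**

1. $X$ and $Y$ are nonempty and compact, and $Y$ is convex.
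2. $F$ and $f$ are continuous on $X\times Y$.
3. The iterates satisfy $y_0(x,z)=z$ and $y_k(x,z)\in Y$. If $z\in S(x)$, then $y_k(x,z)=z$ for all $k$.

This assumption is in force in Sections 4.1 and 4.2. It implies that $f^*$ is continuous and that $\mathrm{Sol}$ is nonempty and compact. Item 3 holds for projected gradient descent, and it imposes nothing when $T=0$. Put $\Delta=\max F-\min F$.

**Global LL property at level $\epsilon$.** Problem (4) has this property if $\tau\le\epsilon/4$ and

$$
\min_{1\le j\le J}f(x,w_j)\le f^*(x)+\tfrac34\epsilon
$$

for all $x\in X$ and all $a$ with $g(a)\le\min g+\Delta+1$.

An $\eta$-minimizer is a point whose objective is within $\eta$ of the infimum.

**Theorem 4.1.** *Suppose that (4) has the global LL property at level $\epsilon$. Let $T\ge0$ and $0\le\eta\le1$. For every $\eta$-minimizer $(x,z_0,a)$ of (4),*

$$
\phi(x,z_0,a)\le F^*+\eta,\qquad \min_{0\le j\le J}f(x,v_j)\le f^*(x)+\epsilon. \tag{8}
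$$

*In particular, $(x,\hat y)$ is an $(\eta,\epsilon)$-solution. Along any sequence of such problems with $\eta,\epsilon\to0$, every limit point of $(x,\hat y)$ belongs to $\mathrm{Sol}$, and $\phi(x,z_0,a)\to F^*$.*

*Proof.* Let $(x^*,y^*)\in\mathrm{Sol}$ and $a'\in\mathcal A$. At $(x^*,y^*,a')$, all arguments of $\theta$ in (3) are nonpositive. Every starting point therefore equals $y^*$, and so does every iterate. Hence $\phi(x^*,y^*,a')=F^*$, and

$$
\phi(x,z_0,a)+g(a)\le F^*+g(a')+\eta\qquad\text{for all }a'\in\mathcal A.
$$

Taking $a'=a$ gives the first inequality of (8). Taking $a'\in\arg\min g$ and using $\phi\ge\min F$ gives $g(a)\le\min g+\Delta+1$.

By the global LL property, some $j$ satisfies $f(x,w_j)\le f^*(x)+3\epsilon/4$. If $f(x,z_0)\le f(x,w_j)+\tau$, then $v_0$ has LL gap at most $\epsilon$. Otherwise $v_j=w_j$. This proves the second inequality.

Since $F(x,\hat y)\le\phi$ and $f(x,\hat y)\le\min_jf(x,v_j)$, the pair $(x,\hat y)$ is an $(\eta,\epsilon)$-solution.

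Now let $\eta,\epsilon\to0$. By continuity, a limit point $(\bar x,\bar y)$ satisfies $f(\bar x,\bar y)\le f^*(\bar x)$ and $F(\bar x,\bar y)\le F^*$, so it lies in $\mathrm{Sol}$. Compactness then gives $F(x,\hat y)\to F^*$. The last claim follows from $F(x,\hat y)\le\phi\le F^*+\eta$. ∎

The next lemma is the key estimate for learned anchors. An approximate minimizer of $g_p$ competes with every pair $(x,y)$, up to an error quadratic in the distance from $p$ to $x-D(x,y)/(2L)$.

**Lemma 4.2.** *Suppose that for all $x,u\in X$ and $y\in Y$,*

$$
f(x,y)\le f(u,y)+\langle D(u,y),x-u\rangle+\tfrac L2\|x-u\|^2+\delta. \tag{9}
$$

*If $g_p(u,z)\le\min_{X\times Y}g_p+\zeta$, then for every $(x,y)\in X\times Y$,*

$$
f(x,z)\le f(x,y)+2L\Big\|x-\frac{D(x,y)}{2L}-p\Big\|^2+\delta+\zeta. \tag{10}
$$

*Proof.* Put $d=x-u$ and $e=D(u,z)-2L(u-p)$. Apply (9) at $z$ and expand $\|x-p\|^2$. This gives

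$$
f(x,z)-L\|x-p\|^2\le f(u,z)-L\|u-p\|^2+\langle e,d\rangle-\tfrac L2\|d\|^2+\delta .
$$

Since $\langle e,d\rangle-\frac L2\|d\|^2\le\|e\|^2/(2L)$, the right side is at most

$$
g_p(u,z)+\delta\le g_p(x,y)+\zeta+\delta.
$$

By (5),

$$
g_p(x,y)=f(x,y)-L\|x-p\|^2+2L\Big\|x-\frac{D(x,y)}{2L}-p\Big\|^2.
$$

Canceling $-L\|x-p\|^2$ proves (10). ∎

For the rates we use two regularity conditions, each required at all points of $X$ and $Y$.

**(X$_s$)**, for $0<s\le2$. Let $D=0$ if $s\le1$. If $s>1$, let $D=\nabla_xf$, assumed continuous. Then $\|D\|\le H$ and

$$
|f(x,y)-f(u,y)-\langle D(u,y),x-u\rangle|\le H\|x-u\|^s .
$$

**(Y$_r$)**, for $r>0$. The $y$-derivatives of $f$ up to order $\lceil r\rceil-1$ are continuous, and

$$
|f(x,y)-P_{x,b}(y)|\le H\|y-b\|^r .
$$

Let $\mathcal F_{s,r}(H)$ be the class of followers satisfying both. If $X$ is convex and $\nabla f$ is Lipschitz, then $f\in\mathcal F_{2,2}(H)$ for some $H$.

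We use the standard volume bound: a subset of a ball of radius $\varrho$ in $\mathbb R^d$ has an $h$-net consisting of at most $(1+2\varrho/h)^d$ of its own points.

**Theorem 4.3.** *For every continuous $f$ and every $\epsilon>0$, the parameters of the learned anchors can be chosen so that the global LL property holds at level $\epsilon$.*

*Suppose in addition that (X$_s$) holds, that $\epsilon\le H$, and that $X$ lies in a ball of radius $R\ge1$. Then one can take*

$$
J\le(4R)^n\,(10H/\epsilon)^{n/s}.
$$

*Proof.* Set $\tau=\epsilon/4$ and $\rho=4(\Delta+1)/\epsilon$. The prior is separable, so $g(a)\le\min g+\Delta+1$ implies

$$
g_{p_j}(u_j,z_j)\le\min g_{p_j}+\epsilon/4\qquad\text{for every }j.
$$

Suppose that (9) holds and that the balls of radius $h$ around the $p_j$ cover

$$
\Pi=\{x-D(x,y)/(2L):(x,y)\in X\times Y\}.
$$

Given $x$, apply Lemma 4.2 with some $y\in S(x)$ and the $p_j$ nearest to $x-D(x,y)/(2L)$. We obtain

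$$
\min_jf(x,z_j)\le f^*(x)+2Lh^2+\delta+\epsilon/4 .
$$

It therefore suffices to arrange $2Lh^2+\delta\le\epsilon/2$.

For continuous $f$, take $D=0$ and $\delta=\epsilon/4$. Choose $t>0$ such that $|f(x,y)-f(u,y)|\le\delta$ whenever $\|x-u\|\le t$. Choose $L>0$ with $Lt^2/2\ge\max f-\min f$. Then (9) holds. Take an $h$-net of $X$ with $2Lh^2=\epsilon/4$.

Under (X$_s$), take

$$
h=\Big(\frac{\epsilon}{10H}\Big)^{1/s}\le1,\qquad L=2Hh^{s-2},\qquad\delta=Hh^s.
$$

Considering $t\le h$ and $t\ge h$ separately shows that $Ht^s\le\frac L2t^2+\delta$ for all $t\ge0$. So (9) holds, and $2Lh^2+\delta=5Hh^s=\epsilon/2$.

Finally, $\|D\|/(2L)\le h^{2-s}/4\le1/4$. Thus $\Pi$ lies in a ball of radius $R+1/4$ that does not depend on $f$. This ball has an $h$-net with at most $(4R/h)^n$ points. ∎

The proofs show that (4) can also be solved in two stages. First minimize the $J$ functions $g_{p_j}$ independently, each to accuracy $\epsilon/4$. After that, every choice of $(x,z_0)$ returns a response with LL gap at most $\epsilon$, and it remains to minimize $\phi$ over $(x,z_0)$.

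**Theorem 4.4.** *Suppose that (Y$_r$) holds, that $\epsilon\le H$, and that $Y$ lies in a ball of radius $R\ge1$. Then fixed anchors give the global LL property at level $\epsilon$ with*

$$
J\le(3R)^m\,(4H/\epsilon)^{m/r}.
$$

*Proof.* Set $\tau=\epsilon/4$ and $h=(\epsilon/(4H))^{1/r}$. Let the $b_j$ form an $h$-net of $Y$ with at most $(3R/h)^m$ points. Given $x$ and $y\in S(x)$, choose $j$ with $\|y-b_j\|\le h$. By (Y$_r$) and (6),

$$
\begin{aligned}
f(x,w_j)&\le P_{x,b_j}(w_j)+H\|w_j-b_j\|^r\\
&\le P_{x,b_j}(y)+H\|y-b_j\|^r\\
&\le f^*(x)+2Hh^r=f^*(x)+\epsilon/2. \qquad\blacksquare
\end{aligned}
$$

**Corollary 4.5.** *Let $f\in\mathcal F_{s,r}(H)$, let $\kappa=\min\{n/s,\,m/r\}$, and fix $T\ge0$. For every sufficiently large $K$ there is a problem (4), using at most $K$ oracle calls per evaluation, whose $\eta$-minimizers with $\eta\le1$ satisfy*

$$
F(x,\hat y)\le F^*+\eta,\qquad f(x,\hat y)-f^*(x)=O(HK^{-1/\kappa}).
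$$

*If $X,Y,F,f$ are also subanalytic, there are $C,\alpha>0$, depending on the problem and on $T$, such that*

$$
\operatorname{dist}\big((x,\hat y),\mathrm{Sol}\big)\le C(\eta+K^{-1/\kappa})^\alpha .
$$

*Proof.* The first claim follows from (7) and Theorems 4.1, 4.3 and 4.4.

For the second we use Łojasiewicz's inequality [24, Theorem 6.4]. If $h_1,h_2$ are continuous subanalytic functions on a compact subanalytic set and $h_1^{-1}(0)\subset h_2^{-1}(0)$, then $|h_2|\le C|h_1|^\alpha$ for some $C,\alpha>0$. Apply this to $h_1=\max\{F-F^*,0\}+f-f^*$ and $h_2=\operatorname{dist}(\cdot,\mathrm{Sol})$. Both are subanalytic because all the sets involved are compact. ∎

### 4.2 Convergence Analysis with a Fixed Number of Anchors

In this subsection (Y$_2$) holds, and the dynamics are projected gradient steps with step size $1/(2H)$. Define

$$
\mathcal G(x,y)=-\min_{v\in Y}\big\{\langle\nabla_yf(x,y),v-y\rangle+H\|v-y\|^2\big\}.
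$$

This function is continuous and nonnegative, and it vanishes exactly when $y\in\tilde S(x)$. The minimum is attained at the projected gradient step, so (Y$_2$) gives

$$
f(x,y_{k+1})\le f(x,y_k)-\mathcal G(x,y_k). \tag{11}
$$

**Theorem 4.6.**

*(a) Let $\gamma>0$, and suppose that every minimizer of $F$ over*

$$
\Gamma_\gamma=\{(x,y):y\in\tilde S(x),\ f(x,y)\le f^*(x)+\gamma\}
$$

*satisfies $y\in S(x)$. Fix an anchor construction with the global LL property at level $\gamma$. Then, as $T\to\infty$ and $\eta\to0$, every limit point of the UL components of $\eta$-minimizers of (4) minimizes $\varphi$.*

*(b) Suppose that $\mathcal G\ge\mu(f-f^*)$ on a neighborhood $U$ of $\mathrm{Sol}$ in $X\times Y$, with $0<\mu<1$. Then there is $\epsilon_0\in(0,1]$ with the following property. If the global LL property holds at level $\epsilon_0$ and $\eta\le\epsilon_0$, every $\eta$-minimizer of (4) yields an $(\eta,\epsilon_0(1-\mu)^T)$-solution.*

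*Proof.* (a) By (8), one trajectory starts with LL gap at most $\gamma$, and $F\le F^*+\eta$ at all its points. By (11), its gap stays at most $\gamma$, and one of its points has $\mathcal G\le\gamma/T$. Passing to a subsequence, we can complete any limit point $\bar x$ to a pair $(\bar x,\bar y)\in\Gamma_\gamma$ with $F(\bar x,\bar y)\le F^*$.

The set $\Gamma_\gamma$ is compact and contains the graph of $S$, so the hypothesis gives $\min_{\Gamma_\gamma}F=F^*$. Hence $(\bar x,\bar y)$ minimizes $F$ over $\Gamma_\gamma$. By the hypothesis again, it lies in $\mathrm{Sol}$.

(b) The sets of $(t,t)$-solutions are compact and decrease to $\mathrm{Sol}$ as $t\downarrow0$. Choose $\epsilon_0\le1$ so that all $(\epsilon_0,\epsilon_0)$-solutions lie in $U$. By (8) and (11), one entire trajectory consists of such points. Along it, (11) multiplies the LL gap by at most $1-\mu$ at each step. ∎

Condition (E) implies the hypothesis of (a) for every $\gamma$. When $\gamma\ge\max f-\min f$, the proof needs no anchors and recovers the projected gradient case of [1, Theorem 4.6]. The hypothesis of (b) is a local form of the proximal PL inequality [25]. It allows arbitrary saddle points and spurious local minima outside $U$.

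### 4.3 Lower Bounds for Single-Level Reformulations

Throughout this subsection,

$$
X=[0,1]^n,\qquad Y=[0,1]^m,\qquad F(x,y)=[y]_m,
$$

where $[y]_m$ is the last coordinate of $y$.

A **single-level scheme** consists of a set $W$, a totally ordered set of scores, and a deterministic procedure for each $w\in W$. The procedure queries finitely many adaptively chosen points of $X\times Y$. At each point it learns the germ of $f$, and hence every derivative that exists there. It then returns a score $\Phi^f(w)$ and a decision $x^f(w)\in X$. We call one execution of this procedure a *run*.

The scheme has **size $(K_x,K_y)$** if the queries of every run involve at most $K_x$ distinct UL points and at most $K_y$ distinct LL points. In particular, $K$ queries per run give size $(K,K)$.

Call $x$ **acceptable** if $(x,y)$ is a $(\frac12,\epsilon)$-solution for some $y$. The scheme **$\epsilon$-solves** $f$ if $\Phi^f$ attains its minimum and $x^f(w)$ is acceptable for every minimizer $w$. A randomized scheme is a distribution over schemes, independent of $f$.

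Constraints can be encoded by an infinite score. The model therefore includes unrolled, penalty, KKT and discretized reformulations. Minimization over $W$ is free, so one query per run suffices to minimize any single function globally. For this reason, the usual lower bounds for global optimization do not apply.

We use the following coupling lemma instead. Let $I$ and $\mathcal J$ be sets of cardinalities $N$ and $M$. Given functions $f_0$ and $e_{ij}$, define for $\pi\in\mathcal J^I$ and $i\in I$

$$
f^\pi=f_0-\sum_{i'\in I}e_{i'\pi_{i'}},\qquad f^{\pi,i}=f^\pi+e_{i\pi_i}.
$$

Thus $f^{\pi,i}$ is $f^\pi$ with one well removed. Supports are always taken to be closed.

**Lemma 4.7.** *Consider a deterministic scheme, and assume the following.*

1. *Every run meets $\bigcup_j\operatorname{supp}e_{ij}$ for at most $A$ indices $i$, and meets $\bigcup_i\operatorname{supp}e_{ij}$ for at most $B$ indices $j$.*
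2. *There are pairwise disjoint sets $C_i\subset X$ such that, for every $\pi$, all acceptable decisions for $f^{\pi,i}$ lie in $C_i$.*

*Then the scheme $\epsilon$-solves $f^{\pi,i}$ for at most a fraction $(A+1)/N+B/M$ of the pairs $(\pi,i)$.*

*Proof.* Choose a nonempty finite set $W_0\subset W$ that contains a minimizer for every solved instance $f^{\pi,i}$, and enumerate it. For any $f$, let $\operatorname{win}(f)$ be the element of $W_0$ with least score, with ties broken by the enumeration. On a solved instance, $\operatorname{win}(f)$ is a minimizer over all of $W$.

Draw $\pi$ and $i$ independently and uniformly. Put

$$
w=\operatorname{win}(f^\pi),\qquad w'=\operatorname{win}(f^{\pi,i}),\qquad Z=\operatorname{supp}e_{i\pi_i}.
$$

Consider three events.

- The run of $w$ on $f^\pi$ meets $Z$. This run is independent of $i$, so the probability is at most $A/N$.
- The run of $w'$ on $f^{\pi,i}$ meets $Z$. This run depends only on $i$ and $(\pi_{i'})_{i'\ne i}$. Given these, $\pi_i$ is uniform, so the probability is at most $B/M$.
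- The decision $x^{f^\pi}(w)$ lies in $C_i$. This decision is independent of $i$, so the probability is at most $1/N$.

Suppose that none of them occurs. The functions $f^\pi$ and $f^{\pi,i}$ have the same germs outside $Z$. By induction on the queries, $w$ has the same run on both functions, and so does $w'$.

The comparison between $w$ and $w'$ is therefore the same for both functions. Since $w$ wins for one and $w'$ wins for the other, $w=w'$. It follows that

$$
x^{f^{\pi,i}}(w')=x^{f^\pi}(w)\notin C_i,
$$

so the instance $f^{\pi,i}$ is not solved. ∎

**Theorem 4.8.** *Let $0<s\le2$ and $r>0$. There is $c=c(n,m,s,r)>0$ such that the following holds for every randomized scheme of size $(K_x,K_y)$ with $K_x,K_y\ge1$.*

*(a) For*

$$
\epsilon=cH\min\{K_x^{-s/n},\,K_y^{-r/m}\},
$$

*some $C^\infty$ follower in $\mathcal F_{s,r}(H)$ is $\epsilon$-solved with probability at most $1/4$.*

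*(b) If $m\ge2n$ and $\epsilon=cHK_y^{-2/n}$, the same conclusion holds for a $C^\infty$ follower in $\mathcal F_{2,2}(H)$ that is affine in $x$.*

*Proof.* We construct families that depend only on the size of the scheme and for which Lemma 4.7 gives the bound $1/4$. Averaging over the scheme's randomness then yields a single hard follower. Below, $C$ denotes constants depending only on $n,m,s,r$.

*Bump functions.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $[0,1]^n$ and is supported in $(-\frac14,\frac54)^n$. For an integer $q$, let $I=\{0,\dots,q-1\}^n$ and define

$$
\chi_i(x)=\chi(qx-i),\qquad Q_i=\frac{i+[0,1]^n}{q},\qquad C_i=X\setminus\bigcup_{i'\ne i}Q_{i'}.
$$

The sets $C_i$ are pairwise disjoint, and $\chi_i=1$ on $Q_i$. Each point lies in at most $2^n$ of the supports of the $\chi_i$. The center $o_i$ of $Q_i$ is at distance at least $1/(4q)$ from $\operatorname{supp}\chi_{i'}$ for every $i'\ne i$.

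For a dimension $d$, fix a smooth $\beta:\mathbb R^d\to[0,1]$ with maximum $1$ and support in $(0,1)^d$. For an integer $q'$, let $\mathcal J=\{0,\dots,q'-1\}^d$ and define

$$
\beta_j(y)=\beta(2q'y-q'\mathbf 1-j).
$$

These functions have disjoint supports contained in $(\frac12,1)^d$.

*Proof of (a).* Take $d=m$, $f_0=0$, and

$$
e_{ij}(x,y)=2\epsilon\,\chi_i(x)\beta_j(y),\qquad q=\big\lceil(2^{n+4}K_x)^{1/n}\big\rceil,\qquad q'=\big\lceil(8K_y)^{1/m}\big\rceil .
$$

The first condition of Lemma 4.7 holds with $A=2^nK_x$ and $B=K_y$. Hence $(A+1)/N+B/M\le\frac18+\frac18$.

For the second condition, fix $f=f^{\pi,i}$. Since $f(o_i,\cdot)\equiv0$, we have $F^*=0$. If $x\in Q_{i'}$ with $i'\ne i$, then $f^*(x)\le-2\epsilon$. On the other hand, $f(x,y)=0$ whenever $F(x,y)\le\frac12$. So such an $x$ is not acceptable.

It remains to check regularity. Put $\ell=\lceil s\rceil-1$. For $k\le\ell+1$, the $k$-th derivatives of $f$ in $x$ are bounded by $C\epsilon q^k$. The Taylor remainder of degree $\ell$ at distance $t$ is therefore at most

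$$
C\epsilon\min\{(qt)^\ell,(qt)^{\ell+1}\}\le C\epsilon q^st^s .
$$

For $s>1$ we also have $\|\nabla_xf\|\le C\epsilon q^s$. The same argument bounds the remainder in $y$ by $C\epsilon(q')^rt^r$. Thus $f\in\mathcal F_{s,r}(H)$ when $C\epsilon\max\{q^s,(q')^r\}\le H$, which holds for sufficiently small $c$.

*Proof of (b).* Write $y=(y',y'')\in[0,1]^n\times[0,1]^{m-n}$. Take $d=m-n\ge n$, $\lambda=H/\sqrt n$, and $q=q'=\lceil(2^{n+4}K_y)^{1/n}\rceil$. Set

$$
f_0(x,y)=\tfrac\lambda2\|y'\|^2-\lambda\langle x,y'\rangle,\qquad e_{ij}(x,y)=2\epsilon\,\chi_i(y')\beta_j(y'').
$$

Now $A=2^nK_y$, $B=K_y$ and $M\ge N$, so again $(A+1)/N+B/M\le\frac14$.

Adding a function of $x$ does not change LL gaps, so we may compute them from

$$
\tilde f=f^{\pi,i}+\tfrac\lambda2\|x\|^2=\tfrac\lambda2\|y'-x\|^2-\sum_{i'\ne i}e_{i'\pi_{i'}} .
$$

For sufficiently small $c$ we have $2^{n+1}\epsilon\le\lambda/(32q^2)$. Then $\tilde f(o_i,\cdot)\ge0$, with equality at $y=(o_i,0)$. Hence $F^*=0$.

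If $x\in Q_{i'}$ with $i'\ne i$, choose $y'=x$ and let $y''$ maximize $\beta_{\pi_{i'}}$. This gives $\tilde f\le-2\epsilon$. But $\tilde f\ge0$ whenever $F\le\frac12$, so such an $x$ is not acceptable.

Finally, $f^{\pi,i}$ is affine in $x$, and its $x$-gradient has norm at most $H$. Its first-order Taylor remainder in $y$ at distance $t$ is at most $(\lambda/2+C\epsilon q^2)t^2$. This is at most $Ht^2$ for sufficiently small $c$. ∎

**Corollary 4.9.** *Let $K(\epsilon)$ be the least number of queries per run for which some scheme $\epsilon$-solves every $f\in\mathcal F_{s,r}(H)$. As $\epsilon\to0$,*

$$
K(\epsilon)=\Theta\big((H/\epsilon)^{\min\{n/s,\;m/r\}}\big).
$$

*Among schemes that query only one UL point per run, the least number is $\Theta((H/\epsilon)^{m/r})$. Both statements also hold for randomized schemes with success probability at least $1/2$. The constants depend only on $n,m,s,r$.*

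*Proof.* The lower bounds follow from Theorem 4.8(a) with sizes $(K,K)$ and $(1,K)$.

For the upper bounds, use (4) with $T=0$, and round its objective down to a multiple of $1/4$. The rounded objective is bounded below and discrete, so it attains its minimum. Each of its minimizers is a $\frac14$-minimizer of (4). Apply Theorems 4.1, 4.3 and 4.4, whose parameters are the same for the whole class. Fixed anchors query only the current UL point. ∎

## 5 Applications

**Tuning regularization weights.** Let

$$
f(x,y)=\ell_0(y)+\sum_{i=1}^n[x]_i\,\ell_i(y),
$$

where the $\ell_i$ are continuous. This includes training losses of ReLU networks with $\ell_q$ penalties for $0<q<1$, which are outside the smoothness assumptions of [1]. Condition (X$_2$) holds for any positive $H\ge\max_Y\|(\ell_1,\dots,\ell_n)\|$. By Theorem 4.3, $O((H/\epsilon)^{n/2})$ anchors suffice, whatever the number of network parameters. For a single weight the count is $O(\sqrt{H/\epsilon})$. Theorem 4.8(b) shows that the exponent $n/2$ is optimal within this family when $m\ge2n$.

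**Exchange methods.** Round $t$ of the basic exchange method [12], [13] minimizes $F(x,y)$ subject to $f(x,y)\le f(x,y^i)$ for $i<t$. It then solves the LL problem at the resulting $x$ to obtain $y^t$.

The first $t$ rounds form a single scheme. Its variable lists all the round variables, and its score lists their objectives in lexicographic order. By compactness this score attains its minimum, and every minimizer is a valid execution of the method. The scheme has size $(t,2t)$. Theorem 4.8 therefore shows that the method needs $\Omega(\epsilon^{-\min\{n,m\}/2})$ rounds on smooth followers in the worst case, even with exact global solvers. The two-stage form of (4) attains this order with independent subproblems followed by one UL solve.

## 6 Conclusion

Gated restarts and an explicit prior make the IA and PTT approximation converge for every continuous follower, with no exactness assumption on the stationarity relaxation. On $\mathcal F_{s,r}(H)$, the optimal size of a single-level approximation is $\Theta((H/\epsilon)^{\min\{n/s,\,m/r\}})$, and our construction attains it. When $n/s<m/r$, attaining this order requires querying the follower at more than one UL point. We have not analyzed the stationary points of (4). We also leave open the optimal exponent for followers with smoothness $s>2$ in $x$, outside the range of Theorem 4.8(b).
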